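# Exact Graph Matching in the Correlated Gaussian-Attributed Erdős–Rényi Model with Unaligned Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph matching asks for the node correspondence between two correlated networks. For sparse correlated Erdős–Rényi graphs with $d$-dimensional, $\rho$-correlated Gaussian node attributes, Yang and Chung placed the threshold for exact matching at $np_{11}+\frac d4\log\frac1{1-\rho^2}=\log n$. In their model both networks record attributes in the same coordinates. We determine how far this assumption can be relaxed. Let the coordinates differ by an unknown element $Q$ of an arbitrary closed subgroup of $O(d)$. Assume their sparsity condition, that $d\gg\log n$, and that both terms above have order $\log n$. We prove that no estimator can use more than a fraction $q$ of the attribute term, where $1-q$ is the normalized minimum mean squared error of $Q$ given about $n$ correctly matched pairs. Their two-step procedure attains this bound once a learning step is inserted. We compute $q$ for unknown rotations, column orders and signs. For unknown column order the threshold can be discontinuous: an arbitrarily small constant fraction of the edge threshold lowers the attribute requirement by a constant factor.

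## I. Introduction

Graph matching is the task of identifying the common nodes of two networks, as in the de-anonymization of social networks. Its limits are usually studied in the correlated Erdős–Rényi (ER) model [2]. There, sparse graphs with common-edge probability $p_{11}$ can be matched exactly once $np_{11}$ passes $\log n$ [3], [4].

Nodes often carry attributes as well. Yang and Chung [1] attached correlated Gaussian vectors to the nodes and showed that the contributions of edges and attributes add. Their estimator matches almost all nodes from the edges, and then matches the rest from the attributes.

The second step presumes that the attributes of the two networks can be compared coordinate by coordinate. This fails when they are embeddings computed separately, or tables whose column names have been removed. The procedure itself suggests a remedy, since its first step produces almost $n$ correctly matched pairs whose attributes are never used. The change of coordinates can be estimated from them.

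In this work we show that no estimator has a better first-order threshold than this remedy, for any closed group of orthogonal coordinate changes. The result holds for sparse graphs and $d\gg\log n$, when the edge and attribute terms both have order $\log n$.

### A. Model with unaligned attributes

Let $G_1,G_2'$ be graphs on $[n]$. Independently for each pair of nodes, the two edge indicators equal $(\alpha,\beta)\in\{0,1\}^2$ with probability $p_{\alpha\beta}$. Write $p_{1*}=p_{11}+p_{10}$ and $p_{*1}=p_{11}+p_{01}$.

Let $\Gamma=\Gamma_n$ be a closed subgroup of $O(d)$, and draw $Q$ from its Haar probability measure $\nu$. Node $i$ has attribute $x_i$ in $G_1$ and attribute
$$\rho\,Qx_i+\sqrt{1-\rho^2}\,z_i$$
in $G_2'$, where $x_i,z_i\sim\mathcal N(0,I_d)$. The graph $G_2$ is obtained by renaming node $i$ of $G_2'$ as $\pi_*(i)$, for a uniform permutation $\pi_*$. The graph pair, $Q$, $\pi_*$ and all the $x_i,z_i$ are independent.

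An estimator sees $G_1$, $G_2$ and their attributes. It knows $\Gamma$ and the parameters, but not $Q$. The model of [1] is the case $\Gamma=\{I_d\}$.

Throughout, for constants $a\in[0,1)$ and $b>0$, we assume
$$\frac{np_{11}}{\log n}\to a,\qquad \frac{\frac d4\log\frac1{1-\rho^2}}{\log n}\to b,\qquad \frac d{\log n}\to\infty. \tag{1}$$

### B. Related work and our contribution

The first step in [1] is the $k$-core estimator of [6], [7], and the second is Gaussian database alignment [5]. The analysis has been extended to block models [8] and to graphs with Gaussian weights [9], [10]. In these works the attribute coordinates are aligned.

Databases related by an unknown rotation, with no graph, are studied in [11]–[14]. The closest work is by Wang and Hu [14]. For $\Gamma=O(d)$ and $d\asymp\sqrt{n\log n}$ they determine the threshold for almost exact matching. They also prove a converse for exact matching, by comparing transpositions with a linear score built from the posterior mean of $Q$, and conjecture that it is sharp. We use the same score. They further show that unknown signs do not affect almost exact matching when $d=o(n\log n)$, nor do unknown signed column permutations when $d\log d=o(n\log n)$.

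Our converse holds for every closed subgroup, includes the edges, and puts no upper limit on $d$. We match it by an achievability theorem for every $a>0$. For rotations, the curve conjectured in [14] is the limit of our threshold as $a\downarrow0$. We do not prove that conjecture, which concerns the model without edges, and we show that its analogue for column permutations is false.

The main new tool is an inequality, valid for any prior on $O(d)$, that limits how much one more pair changes the prediction for that same pair (Lemma V.1). We combine it with two known ideas. The choice of training size follows the pinning argument of [15]. The Gaussian coupling in Lemma IV.1 is the drift coupling of [16], [17].

### C. Notation

Put $L=\log n$ and $h=\lceil n/L\rceil$. "With high probability" (w.h.p.) means with probability $1-o(1)$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

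We divide the attributes of the second network by $\sqrt{1-\rho^2}$. An *aligned pair* is then $(x,y)$ with
$$y=\kappa Qx+z,\qquad \kappa=\rho/\sqrt{1-\rho^2}.$$
By (1), $\kappa\to0$ and $\kappa^2d=(4b+o(1))L$.

Let $\mathcal F_k$ be generated by $k$ aligned pairs, independent given $Q$. Since $|Ux|=|x|$ for $U\in\Gamma$, the posterior of $Q$ is
$$\mu_k(dU)\propto\exp\Big(\kappa\sum_{i\le k}\langle y_i,Ux_i\rangle\Big)\nu(dU).$$
Define
$$M_k=\mathbb E[Q\mid\mathcal F_k],\qquad q_k=\frac1d\,\mathbb E\|M_k\|^2=1-\frac1d\,\mathbb E\|Q-M_k\|^2 .$$
The $M_k$ form a martingale with $\|M_k\|_{\rm op}\le1$. Hence $q_k\in[0,1]$ is nondecreasing, and $\mathbb E\|M_l-M_k\|^2=d(q_l-q_k)$ for $l\ge k$.

For a standard Gaussian vector $g$ and a symmetric matrix $S$ with $\|S\|_{\rm op}\le1/4$, we use
$$\log\mathbb E\,e^{g^\top Sg}\le\operatorname{tr}S+2\|S\|^2. \tag{2}$$
This follows from $-\log(1-t)\le t+t^2$ for $|t|\le1/2$.

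## II. Main Result

**Theorem II.1 (Achievability).** *Assume (1) with $a>0$, and let $\Gamma$ be any closed subgroup of $O(d)$. Suppose that*
$$\frac{p_{1*}p_{*1}}{p_{11}}=O\big(e^{-(\log\log n)^3}\big) \tag{3}$$
*and that, for a constant $\epsilon\in(0,1)$,*
$$np_{11}+q_{\lfloor(1-\epsilon)n\rfloor}\cdot\frac d4\log\frac1{1-\rho^2}\ge(1+\epsilon)\log n. \tag{4}$$
*Then some estimator recovers $\pi_*$ with probability $1-o(1)$. Its success probability is the same for every fixed $Q\in\Gamma$.*

**Theorem II.2 (Impossibility).** *Assume (1), and let $\Gamma$ be any closed subgroup of $O(d)$. Suppose that $p_{11}p_{00}\ge p_{10}p_{01}$ and that, for a constant $\epsilon>0$,*
$$np_{11}+q_{\lceil(1+\epsilon)n\rceil}\cdot\frac d4\log\frac1{1-\rho^2}\le(1-\epsilon)\log n. \tag{5}$$
*Then every estimator recovers $\pi_*$ with probability $o(1)$.*

**Remark II.1.** Condition (3) is the sparsity condition of [1], and it implies $p_{11}p_{00}\ge p_{10}p_{01}$ for large $n$. The two theorems therefore give the Bayes and the minimax threshold. The sample sizes $(1\pm\epsilon)n$ appear because $q_k$ can jump, as it does for column permutations.

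**Remark II.2.** Apart from the statement about fixed $Q$, the group structure is used only to show that $\|M_k\|^2/d$ concentrates. Both theorems thus hold for any prior on $O(d)$ such that $\|M_k\|^2/d-q_k\to0$ in probability whenever $k=\Theta(n)$.

To evaluate the threshold, define for $s>0$
$$\phi(s)=\mathbb E\tanh(s+\sqrt s\,Z),\qquad \psi(s)=1-\frac1s\Big(1-\frac{4\pi^2}3\int f_s^3\Big).$$
Here $Z\sim\mathcal N(0,1)$, and $f_s$ is the density of the free convolution of $\frac12(\delta_{\sqrt s}+\delta_{-\sqrt s})$ with the standard semicircle law. Both functions extend continuously, with value $0$ at $0$ and value $1$ at $\infty$.

**Corollary II.1.** *Assume (1) with $a>0$, and (3). In each case below, with $c\in[0,\infty]$, exact matching is possible w.h.p. if $a+b\eta>1$. If $a+b\eta<1$, every estimator succeeds with probability $o(1)$.*

| $\Gamma$ | Scaling | $\eta$ |
|---|---|---|
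| $O(d)$ | $d/\sqrt{n\log n}\to c$ | $\psi(4b/c^2)$ |
| permutation matrices | $d/n\to c\neq 2b$ | $\mathbf 1\{c<2b\}$ |
| diagonal $\pm1$ matrices | $d/(n\log n)\to c$ | $\phi(4b/c)$ |

In each case the threshold of [1] survives far below the critical dimension. Far above it, the attributes contribute nothing to first order.

One might expect the threshold without edges to follow by setting $a=0$. It does not in general.

**Theorem II.3 (A jump at $a=0$).** *Assume (1), and let $\Gamma$ be the permutation matrices, with $d/n\to c\in(0,\infty)$ and $c<2b<c+1$. If the graphs have no edges, every estimator recovers $\pi_*$ with probability $o(1)$.*

For example, take $d=2n$. Under (3), the threshold is $b=1$ for every $a\in(0,1)$, however small. Without edges, exact matching remains impossible throughout $1<b<3/2$.

Corollary II.1 and Theorem II.3 are proved in the appendices.

## III. Proof of Theorem II.1

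### A. Algorithm and outline of proof

Let $\tilde y_j$ be the attribute of node $j$ of $G_2$, so that $\tilde y_{\pi_*(i)}=y_i$. The training size $m$ is chosen below.

**Algorithm 1.**

1. Run the $k$-core estimator on the two graphs. Let $J$ and $J'$ be the unmatched nodes of $G_1$ and $G_2$.
2. Treat the first $m$ matched pairs as aligned pairs, and compute the posterior mean $M$ of $Q$ from them.
3. Complete the matching by a bijection $\sigma:J\to J'$ that maximizes $\sum_{i\in J}\langle\tilde y_{\sigma(i)},Mx_i\rangle$.

If Step 1 matches fewer than $m$ nodes, the output is arbitrary. Otherwise we will show that Step 3 behaves like database alignment with $b$ replaced by $bq_m$. The next lemma, proved in Section V, supplies $m$ for both directions of the threshold.

**Lemma III.1.** *Fix $0<\alpha<\beta$. There are integers $m=m_n$ with $\alpha n\le m<m+h\le\beta n$ such that, with $M=M_m$:*

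*(i) $q_{m+h}-q_m\to0$;*

*(ii) $\max_{m\le k<m+h}\mathbb E|(M_{k+1}-M_k)x_{k+1}|^2=o(d)$;*

*(iii) $\mathbb E\big|\|M\|^2/d-q_m\big|\to0$;*

*(iv) $\mathbb E\big|\langle Q,M\rangle/d-q_m\big|\to0$.*

### B. $k$-core matching

The $k$-core estimator returns a largest partial matching whose graph of common edges has minimum degree at least $k$. We use the following guarantee.

**Theorem III.1 ([1, Theorem III.1]).** *Assume (3), and take*
$$k=\max\Big\{\frac{np_{11}}{(\log np_{11})^2},\ \frac{\log n}{(\log\log n)^2}\Big\}.$$
*W.h.p. the $k$-core estimator agrees with $\pi_*$ on its domain and leaves at most $n^{1-np_{11}/\log n+o(1)}$ nodes unmatched.*

### C. Database matching with an estimated map

**Lemma III.2.** *Fix $Q\in O(d)$ and a matrix $M$ with $\|M\|_{\rm op}\le1$, and let $\kappa^2\le1/6$. For $\ell\ge2$ independent aligned pairs, with indices taken modulo $\ell$, put*
$$\Delta=\sum_{i=1}^\ell\langle y_i,M(x_{i+1}-x_i)\rangle.$$
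*Then*
$$\mathbb P(\Delta\ge0)\le\exp\Big\{-\ell\kappa^2\Big(\tfrac12\langle Q,M\rangle-\tfrac14\|M\|^2-5\kappa^2d\Big)\Big\}.$$

*Proof.* Integrating out the $z_i$ gives $\mathbb P(\Delta\ge0)\le\mathbb Ee^{\kappa\Delta/2}=\mathbb Ee^{\kappa^2W}$, where
$$W=\frac12\sum_i\langle Qx_i,M(x_{i+1}-x_i)\rangle+\frac18\sum_i|M(x_{i+1}-x_i)|^2 .$$
This is a quadratic form in $\ell d$ standard Gaussians. Its symmetric matrix has operator norm at most $3/2$ and trace $\ell(-\frac12\langle Q,M\rangle+\frac14\|M\|^2)$. Apply (2). ∎

*Proof of Theorem II.1.* Take $m$ from Lemma III.1 with $\alpha=1-\epsilon$ and $\beta=1-\epsilon/2$. By (4) and monotonicity, $a+bq_m\ge1+\epsilon-o(1)$.

Condition on the graphs and $\pi_*$, on the event in Theorem III.1. Then $|J|\le n^{1-a+o(1)}$, so at least $m$ nodes are matched. The conditioning does not affect the law of $Q$ or of the pairs $(x_i,y_i)$. Thus $(Q,M)$ has the law of $(Q,M_m)$, and given $(Q,M)$ the pairs indexed by $J$ are independent aligned pairs.

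By Lemma III.1(iii) and (iv), w.h.p. $(Q,M)$ is such that the bound in Lemma III.2 is at most $n^{-\ell(bq_m-o(1))}$, uniformly in $\ell$. If Step 3 errs, some cycle in $J$ has $\Delta\ge0$. There are at most $|J|^\ell$ cycles of length $\ell$, so the error probability is at most
$$o(1)+\sum_{\ell\ge2}n^{\ell(1-a-bq_m+o(1))}=o(1).$$

Finally, replacing every $y_i$ by $Uy_i$, with $U\in\Gamma$, replaces $M$ by $UM$ and leaves all scores unchanged. So the success probability does not depend on $Q$. ∎

## IV. Proof of Theorem II.2

As in [1], we exchange nodes that have no common edge. The attribute likelihood is now a mixture over $Q$ and does not factor over the nodes. We control it with the following lemma, proved in Section V.

**Lemma IV.1.** *Let $\theta$ be a random vector with $|\theta|\le r$ and mean $\bar\theta$, and let $z$ be an independent standard Gaussian vector. Put $D^2=\mathbb E\big|\mathbb E[\theta\mid\theta+z]-\bar\theta\big|^2$.*

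*(a) There is a coupling with a standard Gaussian vector $g$ such that $\mathbb E|\theta-\bar\theta+z-g|^2\le D^2$.*

*(b) The function $V(w)=\mathbb Ee^{\langle\theta,w\rangle-|\theta|^2/2}$ satisfies*
$$\mathbb E\big|\log V(\theta+z)-|\bar\theta|^2/2\big|\le r(1+D).$$

Take $m$ from Lemma III.1 with $\alpha=1$ and $\beta=1+\epsilon$. It suffices to argue along subsequences on which $q_m$ converges, say to $\eta$. By (5), $a+b\eta<1$. Set
$$\delta=\frac{1-a-b\eta}2,\qquad N=\lfloor n^{1-a-\delta}\rfloor=\lfloor n^{b\eta+\delta}\rfloor.$$
Then $N\le h$ for large $n$. We give the estimator $m+N-n$ additional aligned pairs, which can only help it.

The common edges under $\pi_*$ form a graph $\mathcal G(n,p_{11})$. W.h.p. it has at least $\frac14ne^{-np_{11}}\ge N$ isolated nodes [1, Lemma IV.1]. Condition on the graphs and $\pi_*$, on this event, and let $I$ consist of the first $N$ isolated nodes. Exactly $m$ aligned pairs lie outside $I$. Call them the training pairs, and let $M$ be the posterior mean of $Q$ given them.

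For $i,j\in I$, compare $\pi_*$ with the permutation that exchanges the partners of $i$ and $j$. No common edge is lost. If $e\ge0$ common edges are gained, the graph likelihood is multiplied by $(p_{11}p_{00}/p_{10}p_{01})^e\ge1$. (When $p_{10}p_{01}=0$, we have $e=0$ almost surely.) Let $R_{ij}$ be the corresponding ratio of attribute likelihoods, with $Q$ integrated out. The posterior probability of the true permutation then satisfies
$$\operatorname{post}(\pi_*)\le\Big(\sum_{\{i,j\}\subset I}R_{ij}\Big)^{-1}. \tag{6}$$

We look for many pairs whose ratio $R_{ij}$ is not too small. Define
$$u_{ij}=\frac{x_i-x_j}{\sqrt2},\qquad \zeta_{ij}=\frac{z_i-z_j}{\sqrt2},\qquad e_{ij}=\frac{Mu_{ij}}{|Mu_{ij}|},$$
with $e_{ij}=u_{ij}/|u_{ij}|$ if $Mu_{ij}=0$. With $t=\kappa\sqrt{\eta d}$, let
$$E_{ij}=\{\langle\zeta_{ij},e_{ij}\rangle\le-t\}.$$
This event is symmetric in $i$ and $j$. Its probability is $p=\mathbb P(Z\ge t)=n^{-2b\eta+o(1)}$.

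**Lemma IV.2.** $\mathbb E\big[\,|\log R_{ij}|\ \big|\ E_{ij}\big]=o(L)$.

*Proof.* Drop the subscripts. Replace the pairs $i$ and $j$ by their sum and their difference, each divided by $\sqrt2$. These are again two independent aligned pairs given $Q$. The difference is $(u,v)$ with $v=\kappa Qu+\zeta$. Exchanging $y_i$ and $y_j$ fixes the sum and sends $v$ to $-v$.

List the training pairs first and $(u,v)$ last. Then $(u,v)$ is pair number $k+1$, where $k=m+N-1\in[m,m+h)$. We obtain $\log R=F(v)$, where
$$F(w)=\Lambda(-w)-\Lambda(w),\qquad \Lambda(w)=\log\int e^{\kappa\langle w,Uu\rangle}\mu_k(dU).$$
The function $F$ is determined by $\mathcal A=\sigma(\mathcal F_k,u)$. It is odd and $2\kappa|u|$-Lipschitz.

The vector $e$ is $\mathcal A$-measurable, and $\zeta$ is independent of $(Q,\mathcal A)$. So conditioning on $E$ leaves the law of $(Q,\mathcal A)$ unchanged. Under this conditioning we may write
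$$\zeta=\zeta'-(T+\langle\zeta',e\rangle)e.$$
Here $\zeta'$ is a fresh standard Gaussian vector, and $T$ is a fresh standard normal variable conditioned to exceed $t$. The density of $T-t$ is proportional to $e^{-ts-s^2/2}$ on $s\ge0$, so $\mathbb E(T-t)^2\le1$.

Put $\theta=\kappa Qu$ and $\bar\theta=\mathbb E[\theta\mid\mathcal A]=\kappa M_ku$. Then
$$v=(\theta-\bar\theta+\zeta')+\xi,$$
where
$$\xi=\kappa(M_k-M)u+(\kappa|Mu|-t)e-(T-t+\langle\zeta',e\rangle)e .$$
We claim that $\mathbb E|\xi|^2=o(L)$. The first term has second moment $\kappa^2d(q_k-q_m)=o(L)$. For the second term, Lemma III.1(iii) gives
$$\mathbb E(\kappa|Mu|-t)^2\le\kappa^2\,\mathbb E\big||Mu|^2-\eta d\big|\le\kappa^2\Big(\sqrt{2d}+\mathbb E\big|\|M\|^2-\eta d\big|\Big)=o(L).$$
The third term has bounded second moment.

Now apply Lemma IV.1(a) conditionally on $\mathcal A$. By Lemma III.1(ii), the resulting $D$ satisfies
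$$\mathbb ED^2=\kappa^2\,\mathbb E|(M_{k+1}-M_k)u|^2=o(L).$$
For a standard Gaussian $g$, oddness gives $\mathbb E[F(g)\mid\mathcal A]=0$. The Gaussian Poincaré inequality then gives $\mathbb E[|F(g)|\mid\mathcal A]\le2\kappa|u|$. By the Lipschitz bound and Cauchy–Schwarz,
$$\mathbb E\big[|F(v)|\ \big|\ E\big]\le2\kappa\sqrt d\,\Big(1+\sqrt{\mathbb ED^2}+\sqrt{\mathbb E|\xi|^2}\Big)=o(L).\qquad∎$$

**Lemma IV.3.** *Let $K$ be the number of pairs $\{i,j\}\subset I$ for which $E_{ij}$ occurs. Then $\mathbb EK=n^{2\delta+o(1)}$, and $K\ge\mathbb EK/2$ w.h.p.*

*Proof.* Condition on $Q$, the training pairs and all the $x_i$. Each $E_{ij}$ still has probability $p$, so the mean is $\binom N2p=n^{2\delta+o(1)}$. Events for disjoint pairs are independent. We show that, w.h.p. over the conditioning, all distinct $i,j,l\in I$ satisfy
$$\mathbb P(E_{ij}\cap E_{il})\le n^{-3b\eta+o(1)}. \tag{7}$$

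This is trivial if $\eta=0$, so let $\eta>0$. For fixed $\varepsilon\in(0,1)$, inequality (2) gives
$$\mathbb P\big(\big||Mu_{ij}|^2-\|M\|^2\big|>\varepsilon d\big)\le2e^{-\varepsilon^2d/8}.$$
Since $d\gg L$, w.h.p. $|Mu_{ij}|^2=(\eta+o(1))d$ for all pairs at once. As $u_{ij}-u_{il}=u_{lj}$, it follows that $\langle e_{ij},e_{il}\rangle=\frac12+o(1)$.

The standard normal variables defining $E_{ij}$ and $E_{il}$ therefore have correlation $\frac12\langle e_{ij},e_{il}\rangle\le\frac13$. Their sum has variance at most $8/3$. It lies below $-2t$ with probability at most $e^{-3t^2/4}$, which proves (7).

The conditional variance of $K$, divided by its squared mean, is now at most
$$n^{-2\delta+o(1)}+N^3n^{-3b\eta-4\delta+o(1)}=n^{-\delta+o(1)}.$$
Chebyshev's inequality finishes the proof. ∎

*Proof of Theorem II.2.* By Lemma IV.2 and Markov's inequality, the expected number of pairs for which $E_{ij}$ occurs and $R_{ij}<n^{-\delta}$ is $o(\mathbb EK)$. With Lemma IV.3, w.h.p. at least $\mathbb EK/4$ pairs have $R_{ij}\ge n^{-\delta}$.

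The sum in (6) is then at least $n^{\delta+o(1)}$. Hence $\mathbb E\operatorname{post}(\pi_*)\to0$, where the expectation is now over the whole model. Every estimator satisfies
$$\mathbb P(\hat\pi=\pi_*)\le\mathbb E\max_\pi\operatorname{post}(\pi)\le\Big(\mathbb E\sum_\pi\operatorname{post}(\pi)^2\Big)^{1/2}=\big(\mathbb E\operatorname{post}(\pi_*)\big)^{1/2}\to0.\qquad∎$$

## V. Analysis of the Posterior Mean

The increment $M_{k+1}-M_k$ depends on $x_{k+1}$, so a small Frobenius norm does not by itself make it small on that vector. The next lemma bounds this effect without any relation between $k$ and $d$.

**Lemma V.1.** *For every prior on $O(d)$, every $k$ and every $0<\kappa\le1/2$,*
$$\mathbb E|(M_{k+1}-M_k)x_{k+1}|^2\le d\,(q_{k+1}-q_k+2\kappa).$$

*Proof.* Write $(x,y)$ for pair number $k+1$. Draw $Q'$ from $\mu_{k+1}$, independently of $Q$ given $\mathcal F_{k+1}$. Call the joint law of all these variables $P$. The variable
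$$\Xi=\langle Qx,Q'x\rangle-\langle Q,Q'\rangle$$
has mean $\mathbb E|M_{k+1}x|^2-dq_{k+1}$ under $P$.

Let $\tilde P$ be the law obtained by drawing $Q'$ from $\mu_k$ instead. Then
$$\mathrm{KL}(P\|\tilde P)=\mathbb E\,\mathrm{KL}(\mu_{k+1}\|\mu_k)=I(Q;y\mid x,\mathcal F_k)\le\frac{\kappa^2d}2.$$
Under $\tilde P$, the vector $x$ is independent of $(Q,Q')$. Applying (2) to $\kappa/2$ times the symmetric part of $Q^\top Q'$ gives
$$\log\mathbb E_{\tilde P}\,e^{\kappa\Xi/2}\le\kappa^2d/2.$$
The Donsker–Varadhan inequality yields $\frac\kappa2\mathbb E_P\Xi\le\kappa^2d$. Therefore $\mathbb E|M_{k+1}x|^2\le d(q_{k+1}+2\kappa)$.

Finally, $\mathbb E[M_{k+1}x\mid\mathcal F_k,x]=M_kx$ and $\mathbb E|M_kx|^2=dq_k$. Subtracting proves the lemma. ∎

*Proof of Lemma IV.1.* Let $w_t=t\theta+B_t$ for an independent Brownian motion $B$, so that $w_1$ plays the role of $\theta+z$. Put
$$\theta_t=\mathbb E[\theta\mid w_s,\,s\le t]=\mathbb E[\theta\mid w_t].$$
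This is a martingale, so $\mathbb E|\theta_t-\bar\theta|^2\le D^2$ for $t\le1$. By the innovations theorem [18], $\tilde B_t=w_t-\int_0^t\theta_s\,ds$ is a Brownian motion. Since
$$w_1-\bar\theta-\tilde B_1=\int_0^1(\theta_t-\bar\theta)\,dt,$$
part (a) holds with $g=\tilde B_1$.

For (b), let $V_t(w)=\mathbb Ee^{\langle\theta,w\rangle-t|\theta|^2/2}$. It solves the backward heat equation, and $\nabla\log V_t(w_t)=\theta_t$. Itô's formula gives
$$\log V(w_1)=\int_0^1\langle\theta_t,d\tilde B_t\rangle+\frac12\int_0^1|\theta_t|^2dt.$$
The first integral has $L^2$ norm at most $r$. Also $\frac12\big||\theta_t|^2-|\bar\theta|^2\big|\le r|\theta_t-\bar\theta|$. This proves (b). ∎

*Proof of Lemma III.1.* The interval $[\alpha n,\beta n]$ contains $\Omega(L)$ disjoint blocks of length $h$, and $q_k$ increases by at most $1$ in total. Choose a block $[m,m+h]$ on which it increases by $O(1/L)$. This gives (i), and Lemma V.1 gives (ii).

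For (iii), define
$$Z_k=\int\exp\Big(\sum_{i\le k}\Big[\kappa\langle y_i,Ux_i\rangle-\frac{\kappa^2}2|x_i|^2\Big]\Big)\nu(dU).$$
Conditionally on $\mathcal F_k$ and $x_{k+1}$, the ratio $Z_{k+1}/Z_k$ is the variable $V(\theta+z)$ of Lemma IV.1(b), with $\theta=\kappa Qx_{k+1}$. That lemma, Cauchy–Schwarz and (ii) give
$$\mathbb E\Big|\log\frac{Z_{k+1}}{Z_k}-\frac{\kappa^2}2|M_kx_{k+1}|^2\Big|\le\kappa\sqrt d\,\big(1+o(\sqrt L)\big)=o(L),$$
uniformly for $m\le k<m+h$. In the same range,
$$\mathbb E\big||M_kx_{k+1}|^2-\|M\|^2\big|\le\sqrt{2d}+2d\sqrt{q_k-q_m}=o(d).$$
Summing over the block,
$$\mathbb E\Big|\log Z_{m+h}-\log Z_m-\frac{h\kappa^2}2\|M\|^2\Big|=o(hL). \tag{8}$$

By invariance of $\nu$, the law of $Z_k$ given $Q$ does not depend on $Q$. To bound its fluctuations we may thus take $Q=I_d$. As a function of the variables $x_i,z_i$, $\log Z_k$ has gradients
$$\nabla_{z_i}\log Z_k=\kappa M_kx_i,\qquad \nabla_{x_i}\log Z_k=\kappa M_k^\top y_i+\kappa^2(M_k-I_d)x_i .$$
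The Gaussian Poincaré inequality gives $\operatorname{Var}(\log Z_k)=O(k\kappa^2d)=O(nL)$ for $k\le\beta n$.

Since $\sqrt{nL}=o(hL)$, (8) shows that $h\kappa^2\|M\|^2/2$ is within $o(hL)$ of a constant in $L^1$. The same then holds with its mean as the constant. Dividing by $h\kappa^2d/2=\Theta(hL)$ proves (iii).

For (iv), consider the $\mathcal F_{m+1}$-measurable statistic $\langle y_{m+1},Mx_{m+1}\rangle/\kappa$. Given $Q$ and $\mathcal F_m$, it has mean $\langle Q,M\rangle$ and variance at most $2d+d/\kappa^2=o(d^2)$. The conditional expectation $\langle M_{m+1},M\rangle$ estimates $\langle Q,M\rangle$ at least as well, so
$$\mathbb E\langle Q-M_{m+1},M\rangle^2=o(d^2).$$
Moreover,
$$\mathbb E\langle M_{m+1}-M,M\rangle^2\le d^2(q_{m+1}-q_m)=o(d^2).$$
Hence $\langle Q,M\rangle-\|M\|^2$ is $o(d)$ in $L^2$, and (iv) follows from (iii). ∎

## VI. Conclusion and Open Problems

Under (1) and (3) with $a>0$, an unknown change of coordinates from any closed subgroup of $O(d)$ multiplies the attribute term of [1] by a single number. That number is the fraction of $Q$ learnable from about $n$ matched pairs, and learning from the $k$-core matching attains it. Three questions are not settled here.

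- **No edges.** Theorem II.3 shows that $b\eta>1$ is not sufficient in general. What is the threshold for an arbitrary subgroup?
- **Stronger attributes.** If $b\to\infty$ and $q_n\to0$ with $bq_n$ bounded, our error terms are too large. Does the same formula hold?
- **Efficient algorithms.** Step 3 is a linear assignment problem, but Step 1 is an exhaustive search and Step 2 integrates over $\Gamma$. For which groups can the threshold be reached in polynomial time?

## Appendix A. Proof of Corollary II.1

Let $k=(\tau+o(1))n$ for a fixed $\tau>0$. We compute the limit of $q_k$, and find in each case that it is continuous at $\tau=1$ with value $\eta$. The corollary then follows from Theorems II.1 and II.2 with $\epsilon$ small.

**Signs.** The coordinates are independent. Given the $x_i$, the sign of coordinate $j$ is observed through a Gaussian channel with signal-to-noise ratio $s=\kappa^2\sum_{i\le k}x_{ij}^2$. Its posterior mean has second moment $\phi(s)$. Since $s\to4b\tau/c$ in probability, $q_k\to\phi(4b\tau/c)$.

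**Rotations.** Let $G$ be a $d\times d$ standard Gaussian matrix, and put
$$\psi_d(s)=\frac1d\,\mathbb E\big\|\mathbb E[Q\mid\sqrt{ds}\,Q+G]\big\|^2,\qquad g_d(s)=\frac1{d^2}\mathrm{KL}\big(\sqrt{ds}\,Q+G\,\big\|\,G\big),$$
where the divergence is between the two laws. Wang and Hu [14, Theorem 8, the identity following it, and Lemma 20] show that $g_d$ converges pointwise to a convex function $g$ with $2g'=\psi$ and $0\le g(s)\le s^2/4$.

The I-MMSE identity [19] gives $2g_d'=\psi_d$, which is nondecreasing. By convexity, $\psi_d(s)\to\psi(s)$ for $s>0$, and $\psi$ is continuous. Convexity also gives $\psi(s)\le2s$, and the best linear estimator gives $\psi(s)\ge s/(1+s)$. These bounds yield the limits at $0$ and $\infty$.

Let $X$ have rows $x_1,\dots,x_k$. Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $X^\top X$, with eigenvalues $\sigma_j^2$. Given $X$, the aligned pairs are equivalent to observing each $\kappa\sigma_jQv_j$ in independent standard Gaussian noise. Adding noise cannot improve estimation, so
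$$\psi_d(\kappa^2\sigma_{\min}^2/d)\le\frac1d\,\mathbb E\big[\|M_k\|^2\mid X\big]\le\psi_d(\kappa^2\sigma_{\max}^2/d).$$

If $c<\infty$, then $d=o(n)$, and w.h.p. all $\sigma_j^2$ equal $(1+o(1))k$. Both arguments then tend to $4b\tau/c^2$. If $c=\infty$, then $\sigma_{\max}^2=O(n+d)$ w.h.p., and the upper argument tends to $0$. In either case $q_k\to\psi(4b\tau/c^2)$.

**Column permutations.** Here we use the original unit-variance attributes. Estimating $Q$ means aligning two databases with $d$ records of length $k$. The threshold for almost exact recovery is known [20]; we include the argument for completeness.

Let $\lambda_{jl}$ be the log-likelihood ratio, correlated against independent, of column $j$ of the first table and column $l$ of the second. For a true pair it has mean $\frac k2\log\frac1{1-\rho^2}$ and variance $k\rho^2$. Thus $\lambda_{jl}/\log d\to s:=2b\tau/c$ in probability.

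Suppose $s>1$, and fix $s'\in(1,s)$. Match $j$ to any column $l$ with $\lambda_{jl}\ge s'\log d$, or arbitrarily if there is none. The true partner passes this test w.h.p. Each false one passes with probability at most $d^{-s'}$, by Markov's inequality. So all but $o(d)$ columns are recovered w.h.p., and $q_k\to1$.

Suppose $s<1$, and fix $s'\in(s,1)$ and $\varepsilon\in(0,1)$. W.h.p. all but at most $\varepsilon d/2$ true pairs have $\lambda_{jl}\le s'\log d$. An estimator that is correct on $\varepsilon d$ columns is then correct on some set $S$ of $r=\lceil\varepsilon d/2\rceil$ such columns.

For fixed $S$, change measure so that the true partners of $S$ are independent standard Gaussian columns. On the event just described, this costs a factor at most $d^{s'r}$. Under the new measure, given the data and the assignment outside $S$, all $r!$ assignments on $S$ are equally likely. A union bound over $S$ gives probability at most
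$$2^dd^{s'r}/r!\to0.$$
Now apply this to a posterior sample $Q'$. Its expected fraction of correct columns is $\mathbb E\langle Q,Q'\rangle/d=q_k$, so $q_k\to0$. ∎

## Appendix B. Proof of Theorem II.3

Fix $\varepsilon>0$ with $2b+\varepsilon+\varepsilon c<1+c$. Given an estimator $\hat\pi$, align the rows by $\hat\pi$ and apply the column estimator of Appendix A, with $\tau=1$. Call the result $\hat Q$. Since $c<2b$, that estimator makes at most $\varepsilon d$ errors w.h.p. when given the true alignment. It therefore suffices to show that the event
$$\mathcal E=\{\hat\pi=\pi_*\text{ and }\hat Q\text{ has at most }\varepsilon d\text{ errors}\}$$
has probability $o(1)$.

Let $P_0$ be the law under which $\pi_*$, $Q$ and two standard Gaussian tables are all independent. Counting the permutations within $\varepsilon d$ errors of $\hat Q$ gives
$$P_0(\mathcal E)\le\frac{2^dd^{\varepsilon d}}{n!\,d!}=\exp\{-(1+c-\varepsilon c+o(1))nL\}.$$
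Under the true law, the log-likelihood ratio against $P_0$ is a sum of $nd$ independent terms. Its mean is $(2b+o(1))nL$ and its variance is $nd\rho^2=O(nL)$. It is thus at most $(2b+\varepsilon)nL$ w.h.p., and
$$\mathbb P(\mathcal E)\le o(1)+e^{(2b+\varepsilon)nL}P_0(\mathcal E)=o(1).\qquad∎$$
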